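# Perron Modes and the Optimal Stability of Heterogeneous Delay-Coupled Networks

Claude

*Autonomous unpublished manuscript*

Numerical optimization suggests that delay-coupled networks synchronize best when their indegrees are unequal, but the best attainable stability has not been determined. Here, we characterize it for identical nodes with arbitrary dynamics and a diffusive coupling function, synchronized on a nondegenerate equilibrium or periodic orbit whose period divides the delay. The networks have nonnegative weights, arbitrary size, and indegrees in a prescribed set of at least two positive values. Consider any target Lyapunov exponent above that of a single node driven by the synchronous signal. We prove that some network meets the target if and only if some strongly connected network meets it on its Perron modes alone, the real modes in which all nodes move in positive proportion. The optimum can therefore jump under arbitrarily weak heterogeneity. For suitable Stuart-Landau oscillators, every network of indegree $d$ is unstable, while for every small $\epsilon>0$ some network with indegrees $d$ and $d+\epsilon$ is stable. For identity coupling, we obtain the optimum in closed form, down to the same driven-node level.

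*Introduction*—Which network synchronizes a given oscillator best? For instantaneous coupling, the master stability function (MSF) reduces this question to the placement of Laplacian eigenvalues [1], and the optimal networks are well understood [2]. Transmission delays obstruct this reduction, because the adjacency and degree matrices then act at different times. Delayed versions of the MSF have consequently assumed equal indegrees or commuting matrices [3–5].

Barioni, Montanari, and Motter [6] recently extended the MSF to networks for which the two matrices can be triangularized simultaneously. Their numerical optimization produced directed networks with unequal indegrees, which they proposed as a resource for synchronization. Benefits of heterogeneity are also known for nonidentical oscillators [7,8] and for systems without delay [9]. These results leave open how much heterogeneity can gain in the presence of delay, and which instabilities no network can remove.

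In this Letter, we answer both questions for diffusive coupling functions and synchronous states that repeat after one delay. The answer covers networks of unrestricted size and all exponents above that of a driven node. Once two indegrees are allowed, however close, the only obstruction comes from the Perron-Frobenius theorem. Every other mode can be moved past the target by enlarging and rewiring the network. In contrast, triangularizable networks always retain the longitudinal modes of a homogeneous network.

*Stability of arbitrary delay-coupled networks*—We study $M$ identical nodes governed by

$$
\dot{\mathbf x}_j(t)=\mathbf f(\mathbf x_j(t))+\sum_{k=1}^M A_{jk}\,\mathbf h\big(\mathbf x_j(t),\mathbf x_k(t-\tau)\big), \tag{1}
$$

with $\mathbf x_j\in\mathbb R^n$, $A_{jk}\ge0$, $\tau>0$, and $\mathbf f,\mathbf h$ continuously differentiable. The indegrees are $d_j=\sum_kA_{jk}$, and $\Delta=\operatorname{diag}(d_j)$. Three assumptions hold throughout:

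1. The coupling function satisfies $\mathbf h(\mathbf x,\mathbf x)=0$.
2. The state $\mathbf x^*$ solves $\dot{\mathbf x}=\mathbf f(\mathbf x)$ and satisfies $\mathbf x^*(t-\tau)=\mathbf x^*(t)$.
3. Over the time $\tau$, the Floquet multiplier $1$ of the isolated node is absent or algebraically simple.

This is the weakly diffusive setting of Ref. [6]. Some such condition is needed, since unequal indegrees admit an identical synchronous state only if the coupling term vanishes along it.

Let $F(t)$ be the Jacobian of $\mathbf f$ along $\mathbf x^*$, and $H(t)$ that of $\mathbf h$ in its second argument. The Jacobian of $\mathbf h$ in its first argument is $-H(t)$, so perturbations obey

$$
\dot{\boldsymbol\eta}(t)=(I_M\otimes F-\Delta\otimes H)\,\boldsymbol\eta(t)+(A\otimes H)\,\boldsymbol\eta(t-\tau). \tag{2}
$$

Let $\Phi(\kappa)$ be the time-$\tau$ map of $\dot{\boldsymbol\xi}=(F-\kappa H)\boldsymbol\xi$, which is entire in $\kappa\in\mathbb C$. With $\rho$ denoting the spectral radius, define

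$$
\Lambda(\kappa)=\tau^{-1}\ln\rho\big(\Phi(\kappa)\big),\qquad E(z,\kappa)=\det\big(I_n-z\Phi(\kappa)\big). \tag{3}
$$

Thus $\Lambda$ is the conventional MSF without delay. Its value $\Lambda(d)$ is also the exponent of a node of indegree $d$ whose inputs all equal $\mathbf x^*$.

A Floquet mode with multiplier $1/z$ satisfies $\boldsymbol\eta(t-\tau)=z\boldsymbol\eta(t)$. This standard substitution [10–12] turns Eq. (2) into an ordinary differential equation with coupling matrix $L(z)=\Delta-zA$. Triangularizing this single matrix shows that the multipliers of any network are the reciprocals of the zeros of

$$
\chi_A(z)=\prod_{\kappa\in\operatorname{spec}L(z)}E(z,\kappa), \tag{4}
$$

where eigenvalues are repeated according to multiplicity. A zero $z$ has Lyapunov exponent $-\tau^{-1}\ln|z|$. If the isolated node has the multiplier $1$, we discard one copy of the neutral zero $z=1$. The largest remaining exponent is denoted by $\lambda_{\max}(A)$, with $\max\emptyset=-\infty$. As in Ref. [6], it includes longitudinal modes, and we call the network stable if $\lambda_{\max}(A)<0$.

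*Perron modes*—Let the network be strongly connected and let $z\neq0$ be real. The off-diagonal entries of $L(z)$ then share one sign. By the Perron-Frobenius theorem, exactly one eigenvalue $\kappa_A(z)$ has a positive eigenvector $v$. This eigenvalue is real and simple, and hence analytic in $z$. Applying its left eigenvector to the vector $L(z)\mathbf 1$ gives

$$
\kappa_A(z)=(1-z)\,\bar d(z),\qquad \min_jd_j\le\bar d(z)\le\max_jd_j. \tag{5}
$$

The real zeros of $E(z,\kappa_A(z))$ correspond to modes $\boldsymbol\eta_j=v_j\boldsymbol\xi(t)$, which we call *Perron modes*. We write $\lambda_{\rm P}(A)$ for their largest exponent, again discarding the neutral zero once. Clearly, $\lambda_{\rm P}(A)\le\lambda_{\max}(A)$.

The simplest example is one node with a self-loop of weight $d$, whose characteristic function is $e_d(z)=E(z,d(1-z))$. We denote its exponents $\lambda_{\max}$ and $\lambda_{\rm P}$ by $\lambda_\parallel(d)$ and $\lambda_{\mathbb R}(d)$. The first counts all nonneutral zeros of $e_d$, and the second counts only the real ones.

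This example limits every network to which the MSF of Ref. [6] applies exactly, including homogeneous and master-slave networks. If $A$ and $\Delta$ are simultaneously triangularizable, the eigenvalues of $L(z)$ are $d_j-z\nu_j$, where the $\nu_j$ are the eigenvalues of $A$ in some order. Since $L(1)$ is singular, $\nu_j=d_j$ for some $j$. Then $e_{d_j}$ divides $\chi_A$, and

$$
\lambda_{\max}(A)\ge\lambda_\parallel(d_j)\quad\text{for some node }j. \tag{6}
$$

*Optimal networks*—Let $D\subset(0,\infty)$ be the set of allowed indegrees, and let $\Lambda_D=\sup_{d\in D}\Lambda(d)$ be the driven-node level. Our main result is the following.

**Theorem.** *Under assumptions 1–3, let $D$ contain at least two values and let $\sigma>\Lambda_D$. The following are equivalent:*

*(a) Some network with indegrees in $D$ has $\lambda_{\max}<\sigma$.*

*(b) Some strongly connected network with indegrees in $D$ has $\lambda_{\rm P}<\sigma$.*

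*The network in (a) can then be chosen strongly connected, without self-loops, and with arbitrarily small edge weights.*

Equivalently, the optimum truncated at the driven-node level is

$$
\lambda^*(D):=\max\Big\{\Lambda_D,\ \inf_A\lambda_{\max}(A)\Big\}=\max\Big\{\Lambda_D,\ \inf_A\lambda_{\rm P}(A)\Big\}, \tag{7}
$$

where the infima run over the networks allowed in (a) and (b), respectively. Whenever $\lambda^*(D)>\Lambda_D$, it is the infimum of $\lambda_{\max}$ itself.

The proof is given in the Supplemental Material (SM), Secs. SI–SIII. Its starting point is that a node of indegree $d$ passes on a mode $(z,\kappa)$ with gain

$$
u_d=\frac{zd}{d-\kappa}. \tag{8}
$$

If all cycles pass through one hub, the mode is present when the total loop gain equals $1$. This gain is a polynomial in the $u_d$ whose coefficients are nonnegative and sum to $1$. With one indegree, it equals $1$ at every solution of $u_d=1$, real or complex. Two different gains $u_d$ and $u_{d'}$, however, can both be positive only if $z$ and $\kappa$ are real. At all other points, the loops can be made to interfere. We first construct a polynomial with coefficients of either sign that avoids all unwanted modes at once. We then make its coefficients nonnegative without creating new modes.

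The theorem is analogous to that of Boyle and Handelman, in which Perron and trace conditions are the only constraints on the nonzero spectra of primitive matrices of unrestricted size [13,14]. It also has precedents in delayed feedback control. Real multipliers are a classical obstruction there [11,15,16], and mixtures of several delays can enlarge stability regions [17–19]. In Eq. (1), the delay and the coupling function are fixed, and every node added to the network is a further oscillator that must itself be stabilized.

*Arbitrarily weak heterogeneity*—For a single indegree, Eq. (6) and the all-to-all network $A_{jk}=d/M$ give

$$
\lambda^*(\{d\})=\max\{\Lambda(d),\lambda_\parallel(d)\}. \tag{9}
$$

Applying the theorem to the single self-coupled node removes all complex multipliers from this formula. The corollaries and examples below are proved in SM, Sec. SIV.

**Corollary 1.** *For $d,\epsilon>0$, we have $\lambda^*(\{d,d+\epsilon\})\le\max\{\Lambda(d),\Lambda(d+\epsilon),\lambda_{\mathbb R}(d)\}$. If $\lambda_{\mathbb R}(d)$ equals $-\infty$ or is attained at a simple zero of $e_d$, then*

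$$
\lim_{\epsilon\to0^+}\lambda^*(\{d,d+\epsilon\})=\max\{\Lambda(d),\lambda_{\mathbb R}(d)\}. \tag{10}
$$

The optimum is thus discontinuous at homogeneity whenever $\lambda_\parallel(d)$ exceeds both $\Lambda(d)$ and $\lambda_{\mathbb R}(d)$.

**Corollary 2.** *Suppose that the MSF without delay satisfies $\Lambda(\kappa)<0$ for $0<\kappa\le2d$. Then, for every delay allowed by assumptions 1–3 and every $\epsilon\in(0,d]$, some strongly connected network with indegrees in $\{d,d+\epsilon\}$ is stable.*

As an example, take Stuart-Landau (SL) oscillators, $f(w)=\big(\lambda_0+i\omega-(1+i\gamma)|w|^2\big)w$ with $\lambda_0>0$, coupled through $h=e^{i\theta}\big(w_k(t-\tau)-w_j(t)\big)$. Let $\tau$ be a multiple of the period of the limit cycle, and suppose that

$$
\cos\theta\ge0,\qquad 0<\lambda_0(\cos\theta+\gamma\sin\theta)<d\,(1+\gamma^2)\sin^2\theta. \tag{11}
$$

For all sufficiently long delays, every network with constant indegree $d$ is then unstable. Yet Corollary 2 applies, so an arbitrarily small spread of indegrees permits a stable network. For the values $(\lambda_0,\gamma)=(0.1,-4.4)$ used in Ref. [6] and $\theta=-\pi/4$, condition (11) holds for all $d\ge0.04$.

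*Exact optimum for identity coupling*—When $H=I_n$, the optimization in Eq. (7) can be carried out for any range of indegrees.

**Corollary 3.** *Let $H=I_n$, and let $D$ have minimum $d_->0$ and maximum $d_+>d_-$. Let $e^{\mu\tau}$ be the largest positive eigenvalue of $\Phi(0)$ other than $1$. Then*

$$
\lambda^*(D)=\max\{\Lambda(0)-d_-,\ s\},\qquad s+d\,(1-e^{-s\tau})=\mu, \tag{12}
$$

*where $s$ is real, $d=d_-$ if $\mu<0$, and $d=d_+$ if $\mu>0$. If there is no such eigenvalue, the formula holds with $s=-\infty$.*

In the last case, heterogeneous networks come arbitrarily close to the exponent $\Lambda(0)-d_-$ or do better, however long the delay. This is the transverse exponent of the all-to-all network of indegree $d_-$ without delay, and it tends to $-\infty$ as $d_-$ grows. By contrast, for any eigenvalue $m\ne1$ of $\Phi(0)$, every triangularizable network satisfies

$$
\lambda_{\max}(A)>0\quad\text{or}\quad\lambda_{\max}(A)\ge\tau^{-1}\big(\ln|m|-2-\pi\big), \tag{13}
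$$

regardless of its indegrees. The gap between master-slave networks and the best networks can therefore be unbounded.

For the SL model of Ref. [6], which has $\theta=0$, we have $\mu=-2\lambda_0$. If $d_-\ge2\lambda_0$, the infimum of $\lambda_{\max}$ over all networks with indegrees in $D$ is exactly $s$. For long delays, $s\sim-\tau^{-1}\ln(1+2\lambda_0/d_-)$, whereas a homogeneous network of fixed indegree has decay rate at most $O(\tau^{-3})$. If zero indegree is allowed, a star with a free-running master attains the overall optimum $-2\lambda_0$. For this model, the theory is thus consistent with the master-slave structures found numerically in Ref. [6].

*Conclusion*—Under assumptions 1–3 and above the driven-node level, the optimal stability of heterogeneous delay-coupled networks is set by Perron modes alone. The oscillatory modes that limit all homogeneous networks cease to be an obstruction as soon as a second indegree is available.

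The proof gives no bound on network size or on the required precision of the weights. It does not determine the optimum below $\Lambda_D$, and it does not cover near-identical states or non-diffusive couplings such as that of the Lang-Kobayashi model. The networks constructed are directed, and whether reciprocal networks can reach the same optimum remains open.

---

# SUPPLEMENTAL MATERIAL

## SI. Removal of complex zeros

**Results used.** The *hull* $\widehat K$ of a compact set $K\subset\mathbb C^N$ consists of the points $y$ such that $|p(y)|\le\max_K|p|$ for all polynomials $p$. The set is *polynomially convex* if $\widehat K=K$, and *symmetric* if it is invariant under complex conjugation. We write $\psi^*(y)=\overline{\psi(\bar y)}$ and call $\psi$ *real* if $\psi^*=\psi$. An *analytic disc* is the image of the closed unit disc under a nonconstant map holomorphic near that disc. We use four published results.

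- **(C1)** A function holomorphic near a polynomially convex set is a uniform limit of polynomials on that set (Oka-Weil theorem [20]). If the set is symmetric and the function is real, symmetrization makes the polynomials real.
- **(C2)** The union of a symmetric polynomially convex set and a compact subset of $\mathbb R^N$ is polynomially convex [21,22].
- **(C3)** If $K$ is polynomially convex and $\Gamma$ is a finite union of compact $C^1$ curves, then $\widehat{K\cup\Gamma}\setminus(K\cup\Gamma)$ is empty or a one-dimensional analytic subset of $\mathbb C^N\setminus(K\cup\Gamma)$ [21,23].
- **(C4)** A polynomially convex set $K\subset\mathbb C^2$ has $\check H^2(K;\mathbb Z)=0$ [21,24]. By the solution of the second Cousin problem on Stein neighborhoods [20], every effective divisor defined near $K$ is therefore the divisor of a holomorphic function on a smaller neighborhood.

**Lemma 1.** *Let $X,Y\subset\mathbb C^N$ be symmetric compact sets, with $Y$ polynomially convex and $X\setminus Y$ covered by finitely many analytic discs. Let $\Psi_1$ be a real polynomial that has no real zero on $X\setminus Y$ and vanishes identically on none of the discs. For every $\delta>0$, there is a function $\Psi_2$, holomorphic near $X\cup Y$ and a uniform limit of real polynomials on $X\cup Y$, such that*

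$$
\Psi_2\neq0\ \text{ on }X\setminus Y,\qquad|\Psi_2-\Psi_1|\le\delta|\Psi_1|\ \text{ on }Y.
$$

*Proof.* The zeros of $\Psi_1$ on $X\setminus Y$ form a finite set $S$ of conjugate pairs. For $p\in S$, take a polynomial that equals $1$ at $p$ and has modulus less than $1$ on $Y$. Multiplying a high power of it by a Lagrange polynomial gives a polynomial $\ell_p$ that equals $1$ at $p$, vanishes on the rest of $S$, and is arbitrarily small on $Y$. Summing $2i\ell_p+(2i\ell_p)^*$ over one point of each pair, we obtain a real polynomial $\phi$ with $|\phi|<1$ on $Y$ and $\phi=\pm2i$ on $S$.

Consider the map $\pi=(\Psi_1,\phi)$ into $\mathbb C^2$, with coordinates $(v,w)$. Choose a bidisc $K=\{|v|\le C,\ |w|\le1\}$ containing $\pi(Y)$. Let $\Gamma$ be the image under $\pi$ of the boundary circles of the discs and of their conjugates. The hull $Z=\widehat{K\cup\Gamma}$ is symmetric, and it contains $\pi(X\cup Y)$ by the maximum principle.

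The line $\{v=0\}$ meets $\Gamma$ in finitely many points, so $\{v=0\}\setminus(K\cup\Gamma)$ is a connected unbounded planar domain. By (C3), $Z$ meets this domain in an analytic subset, which is discrete because $Z$ is bounded. Hence $Z\cap\{v=0,\ |w|>1\}$ is countable, and some circle $\{v=0,\ |w-2i|=t\}$ with $0<t<1$ misses $Z$.

The disc $\{v=0,\ |w-2i|<t\}$ is a divisor on the complement of this circle, which is a neighborhood of $Z$. By (C4), it is the divisor of a function $Q$ holomorphic near $Z$. The real function $QQ^*$ has no zero near the convex set $K$ and is positive at the origin. It therefore has a real holomorphic logarithm near $K$. Let $P$ be a real polynomial close to this logarithm on $K$, and set

$$
\Theta=\frac{v\,e^{P}}{QQ^*}.
$$

The zeros of the denominator are simple and are cancelled by $v$, so $\Theta$ is real and holomorphic near $Z$. It vanishes only where $v=0$, and not at $(0,\pm2i)$. Moreover, $e^P/(QQ^*)$ is arbitrarily close to $1$ on $K$. The function $\Psi_2=\Theta\circ\pi$ has the required properties, with the approximation statement following from (C1) on $Z$. ∎

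## SII. Restoring positivity

For $y\in\mathbb C^N$, write $V(y)=\sum_iy_i$ and $\|y\|=\sum_i|y_i|$, and define

$$
B_r=\{\|y\|\le r\},\qquad \Sigma_T=B_T\cap[0,\infty)^N.
$$

The next lemma adapts the Weierstrass elementary factors and the coefficient estimate in Pólya's positivity theorem [25]. Multiplying by an auxiliary series to obtain nonnegative coefficients is also the strategy of Ref. [14].

**Lemma 2.** *Given $N$ and $1<r'<T$, there is $\delta>0$ with the following property. Let $\Psi$ be a real polynomial with $\Psi(0)=1$ and $|\Psi-(1-V)|\le\delta$ on $B_{r'}\cup\Sigma_T$. Then there is a function $g$, holomorphic on $\{\|y\|<T\}$ with $g(0)=0$, such that $1-\Psi e^g$ has nonnegative Taylor coefficients.*

*Proof.* Write $\Psi=1-V-W$, where $W=\sum_{\beta\ne0}W_\beta y^\beta$. For $|\beta|=k$, Cauchy's estimate on the torus $|y_i|=r'\beta_i/k$ gives

$$
|W_\beta|\le\delta\,r'^{-k}\prod_{\beta_i>0}(k/\beta_i)^{\beta_i}\le w_k\binom k\beta,\qquad w_k:=\delta\,(k+1)^Nr'^{-k}. \tag{S1}
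$$

The second inequality holds because $\beta$ is the most likely of at most $(k+1)^N$ outcomes of the multinomial law with $k$ trials and probabilities $\beta_i/k$. Thus the coefficients of $W$ are bounded in modulus by those of $\sum_kw_kV^k$. Fix $r\in(1,r')$, and choose $\delta<r-1$ so small that

$$
\sum_{k\ge1}k\,w_kr^k\le r-1. \tag{S2}
$$

Let $p>\deg W$ be a large integer. Define $r_\ell$ to equal $r$ for $\ell\le p$, to increase linearly to $T$ on $p\le\ell\le2p$, and to equal $T$ afterwards. Set

$$
c_\ell=(r_1\cdots r_\ell)^{-1},\qquad g=\sum_{\ell\ge1}\frac{c_\ell}{\ell}V^\ell.
$$

This series has nonnegative coefficients and converges for $\|y\|<T$. Applying the Euler operator $\mathcal E=\sum_iy_i\partial_i$ gives $\mathcal E(1-\Psi e^g)=e^g\,\Pi$, where

$$
\Pi=\sum_{\ell\ge1}(r_\ell-1)c_\ell V^\ell+\mathcal EW+W\sum_{\ell\ge1}c_\ell V^\ell. \tag{S3}
$$

The function $1-\Psi e^g$ vanishes at the origin, and $e^g$ has nonnegative coefficients. It therefore suffices to show that $\Pi$ has nonnegative coefficients. Consider the coefficient of $y^\alpha$ in $\Pi$, with $|\alpha|=\ell$, divided by $c_\ell\binom\ell\alpha$.

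For $\ell\le p$, the first term of Eq. (S3) contributes $r-1$. By Eq. (S1), the other two contribute at most $\ell w_\ell r^\ell+\sum_{k<\ell}w_kr^k$ in modulus. The total is nonnegative by Eq. (S2).

For $\ell>p$, the term $\mathcal EW$ does not contribute. With $(a)_k$ denoting the falling factorial, the total is

$$
r_\ell-1+\sum_\beta W_\beta\,\frac{c_{\ell-|\beta|}}{c_\ell}\,\frac{\prod_i(\alpha_i)_{\beta_i}}{(\ell)_{|\beta|}}
=r_\ell-1+W\!\left(\frac{r_\ell\,\alpha}{\ell}\right)+O(1/p).
$$

The error is uniform in $\alpha$ and $\ell$, because $W$ is a fixed polynomial and $|r_{\ell+1}-r_\ell|\le T/p$. Since $r_\ell\alpha/\ell\in\Sigma_T$, the total is at least $r-1-\delta-O(1/p)$, which is positive for large $p$. ∎

## SIII. Proof of the theorem

**From (a) to (b).** Choose a strongly connected component that receives no edge from the rest of the network. It is itself a network with indegrees in $D$. Since $L(z)$ is block triangular, the characteristic function of this component divides $\chi_A$. Its exponents therefore satisfy $\lambda_{\rm P}\le\lambda_{\max}<\sigma$.

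**From (b) to (a).** Let $A$ be as in (b). We replace $D$ by a finite subset that has at least two elements and contains the indegrees of $A$. The modes to be avoided form the set

$$
\mathcal C=\{(z,\kappa):E(z,\kappa)=0,\ |z|\le e^{-\sigma\tau}\}.
$$

On $\mathcal C$, we have $z\ne0$ because $E(0,\kappa)=1$, and $\kappa\notin D$ because $\sigma>\Lambda_D$. The gains $u=(u_d)_{d\in D}$ of Eq. (8) are thus finite and nonzero there. They tend to $0$ as $|\kappa|\to\infty$, so $u(\mathcal C)\cup\{0\}$ is compact. They also satisfy

$$
\frac1{u_d}=\frac1z-\frac1d\,\frac\kappa z. \tag{S4}
$$

Using two values of $d$, we see that $u$ determines $(z,\kappa)$ continuously, and that $(z,\kappa)$ is real whenever $u$ is. This is the only use of heterogeneity in the proof.

For a network with indegrees in $D$, let $P=\Delta^{-1}A$ and $U=\operatorname{diag}(u_{d_j})$. Then

$$
L(z)-\kappa I=(\Delta-\kappa I)(I-UP). \tag{S5}
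$$

If the neutral point $(z,\kappa)=(1,0)$ belongs to $\mathcal C$, the curve $E=0$ is smooth there by assumption 3. We call a function *admissible* if it has no zero on $\mathcal C$ other than the neutral point, where its restriction to the curve has a simple zero. If the neutral point is not in $\mathcal C$, we require that there be no zero at all.

For a strongly connected network, $\det(I-UP)$ equals $\kappa_A(z)-\kappa$ times a nonvanishing factor near $(1,0)$. Its zero along $E=0$ is therefore simple exactly when $E(z,\kappa_A(z))$ has a simple zero at $z=1$, since both statements say that the two curves cross transversally. By Eqs. (4) and (S5), it suffices to construct a strongly connected network for which $\det(I-UP)$ is admissible.

*1) A loop polynomial that avoids the positive points*—For the given network $A$, let $V_\infty(u)$ be the total weight, in the matrix $UP$, of the closed walks from node $1$ that do not visit node $1$ in between. This power series has nonnegative coefficients, and each monomial is divisible by $u_{d_1}$. Since $P$ is stochastic and irreducible, $V_\infty(\mathbf 1)=1$.

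Let $Q$ be the matrix $UP$ without its first row and column, and let $b$ be the first column without its first entry. Suppose that $u>0$ and $V_\infty(u)<\infty$. Every node can be reached from node $1$ and can reach it, so every entry of $\sum_kQ^k$ is finite. Hence $\rho(Q)<1$. The series then converges uniformly on a complex neighborhood of $u$, where

$$
\det(I-UP)=\det(I-Q)\,(1-V_\infty). \tag{S6}
$$

If $V_\infty(u)=1$, the positive vector $\big(1,(I-Q)^{-1}b\big)$ is fixed by $UP$. If also $u\in u(\mathcal C)$, Eqs. (S4) and (S5) give a Perron mode with exponent at least $\sigma$. By (b), this occurs only at the neutral point, where $u=\mathbf 1$. There, the zero of $1-V_\infty$ along the curve is simple, by (b) and Eq. (S6).

Define $V_k$ by truncating $V_\infty$ at degree $k$, adding $k^{-1}u_{d_1}(1+\sum_{d\in D}u_d)$, and dividing by the value at $\mathbf 1$. We claim that, for large $k$, the polynomial $1-V_k$ has no positive zero in $u(\mathcal C)$ other than a simple one at $\mathbf 1$.

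If $\mathbf 1\in u(\mathcal C)$, Hurwitz's theorem proves the claim in a fixed neighborhood of $\mathbf 1$. Suppose that other positive zeros existed for infinitely many $k$. They would accumulate at a point $\bar u\neq\mathbf 1$ that is either the origin or a positive point of $u(\mathcal C)$. Fatou's lemma gives $V_\infty(\bar u)\le1$, so $V_k\to V_\infty$ uniformly near $\bar u$. Then $V_\infty(\bar u)=1$, which is impossible. We fix a large $k$.

*2) Linear coordinates*—Write $V_k=\sum_{i=1}^Na_iu^{\alpha_i}$ with all $a_i>0$, and set $y_i=a_iu^{\alpha_i}$. Then $V_k=V(y)$, and $u=\mathbf 1$ corresponds to the point $a=(a_1,\ldots,a_N)$, with $\|a\|=1$. Let $X\subset\mathbb C^N$ be the image of $\mathcal C$ together with the origin. This set is compact and symmetric, and its points other than the origin have no zero coordinate.

The monomials include $u_{d_1}$ and every $u_{d_1}u_d$. Hence, on $X\setminus\{0\}$, the point $y$ determines $u$ continuously, and $y\ge0$ only if $u>0$. We regard admissibility as a property on $X$, requiring in addition a nonzero value at the origin. By compactness and Rouché's theorem, admissibility on a compact subset of $X$ persists under holomorphic perturbations that vanish at $a$ and are small both on that subset and on a fixed neighborhood of $a$.

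Fix $T>\max\{2,\max_X\|y\|\}$. If $V(y)=1$ and $\|y\|\le1$, then $y\ge0$. By step 1, the zeros of $1-V$ on $X\setminus\{a\}$ therefore form a compact set disjoint from $B_1\cup\Sigma_T$. The set

$$
X_-=\{y\in X\cap\mathbb R^N:\ y\not\ge0,\ V(y)\ge1\}
$$

is also compact and disjoint from $B_1\cup\Sigma_T$. Choose $r'\in(1,2)$ so that both sets miss

$$
Y=B_{r'}\cup\Sigma_T.
$$

Then $1-V$ is admissible on $X\cap Y$, and $a$ is an interior point of $Y$. By (C2), both $Y$ and $Y\cup X_-$ are polynomially convex. Finally, $X\setminus Y$ lies in the image of a compact part of $\mathcal C$. Local parametrizations of the analytic curve $E=0$ thus cover it by finitely many analytic discs.

*3) Removing the real zeros*—By (C1), there is a real polynomial $\psi$ that is arbitrarily small on $Y$ and at least $1/2$ on $X_-$. After subtracting a small constant, we may assume that $\psi(a)=0$. The real points of $X$ that have a negative coordinate, together with the origin, form a compact set on which $1-V+4T\psi^2>0$. All other real points of $X$ lie in $\Sigma_T\subset Y$.

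Choose a real linear form $\ell$ such that $\ell(y-a)$ vanishes identically on none of the discs, and set

$$
\Psi_1=1-V+4T\psi^2+t\,\ell(y-a).
$$

For each disc, at most one value of $t$ makes $\Psi_1$ vanish identically on it. For a suitable small real $t$, the polynomial $\Psi_1$ thus satisfies the hypotheses of Lemma 1. It vanishes at $a$ and is arbitrarily close to $1-V$ on $Y$.

*4) Removing the complex zeros*—Lemma 1 gives a function $\Psi_2$ that vanishes at $a$, is arbitrarily close to $1-V$ on $Y$, and has no zero on $X\setminus Y$. By persistence, $\Psi_2$ is admissible on $X\cap Y$, and hence on all of $X$. Approximate it on $X\cup Y$ by a real polynomial $\tilde\Psi$, and set

$$
\Psi=\frac{\tilde\Psi-\tilde\Psi(a)}{\tilde\Psi(0)-\tilde\Psi(a)}.
$$

For a sufficiently close approximation, $\Psi$ is admissible, with $\Psi(0)=1$ and $\Psi(a)=0$. All errors on $Y$ can be made as small as we wish, while $N$, $r'$, and $T$ stay fixed. We may therefore assume that Lemma 2 applies to $\Psi$.

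*5) Building the network*—Take $G_0=1-\Psi e^g$ from Lemma 2, and define

$$
G=1-(1-G_0)e^{G_0}=\sum_{j\ge2}\frac{j-1}{j!}\,G_0^{\,j}.
$$

The Taylor series of $G$ converges for $\|y\|<T$, has nonnegative coefficients, and has no term of degree below two. Moreover, $G(a)=1$, and $1-G=\Psi e^{g+G_0}$ is admissible. Truncate $G$ at a high degree and divide by the value of the truncation at $a$. By persistence, we obtain a polynomial $\tilde G$ such that $1-\tilde G$ is admissible. In the variables $u$, it has the form

$$
\tilde G=\sum_\alpha b_\alpha u^\alpha,\qquad b_\alpha>0,\qquad\sum_\alpha b_\alpha=1,
$$

where every monomial has degree at least two and is divisible by $u_{d_1}$.

Start with one hub. For each $\alpha$, attach a separate directed cycle through the hub, with one new node for each factor $u_d$ of $u^\alpha/u_{d_1}$. Give that node a single incoming edge, of weight $d$. Give the edge that returns to the hub the weight $d_1b_\alpha$.

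The hub has indegree $d_1$, so all indegrees lie in $D$. The resulting network $A'$ is strongly connected and has no self-loops. Its matrix $Q$ is nilpotent, and Eq. (S6) gives $\det(I-UP)=1-\tilde G$. Hence $\lambda_{\max}(A')<\sigma$.

To make the weights small, replace $A'$ by $A'\otimes J_q/q$, where $J_q$ is the $q\times q$ matrix of ones. This preserves the indegrees, strong connectivity, and the absence of self-loops. The only new eigenvalues of $L(z)$ are the indegrees, which contribute exponents at most $\Lambda_D<\sigma$. ∎

## SIV. Corollaries and examples

**Weak heterogeneity (Corollary 1).** The upper bound follows from Eq. (7) with the one-node network $A=(d)$. Since $\Lambda$ is continuous, Eq. (10) follows at once if $\lambda_{\mathbb R}(d)=-\infty$.

Otherwise, let $z_0$ be a simple real zero of $e_d$ that attains $\lambda_{\mathbb R}(d)$. Then $z_0\ne0,1$, and $e_d$ has opposite signs at the ends of any sufficiently small interval around $z_0$. By Eq. (5), every strongly connected network with indegrees in $\{d,d+\epsilon\}$ satisfies

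$$
|\kappa_A(z)-d(1-z)|\le\epsilon|1-z|.
$$

For small $\epsilon$, chosen independently of the network, $E(z,\kappa_A(z))$ thus has a zero in that interval. Hence $\liminf_{\epsilon\to0}\inf_A\lambda_{\rm P}(A)\ge\lambda_{\mathbb R}(d)$. ∎

**Stability at every allowed delay (Corollary 2).** For real $z\in[-1,1)$, we have $d(1-z)\in(0,2d]$. Thus $\rho\big(\Phi(d(1-z))\big)<1$, and $e_d(z)\ne0$.

If $e_d(1)=0$, let $m(\kappa)$ be the simple eigenvalue of $\Phi(\kappa)$ with $m(0)=1$. It is real for small real $\kappa$, and the hypothesis gives $m'(0)\le0$. The derivative of $z\,m(d(1-z))$ at $z=1$ is $1-d\,m'(0)\ge1$, so the neutral zero is simple. Therefore $\lambda_{\mathbb R}(d)<0$. Since $\Lambda(d)$ and $\Lambda(d+\epsilon)$ are negative, the theorem applies with $\sigma=0$. ∎

**Stuart-Landau oscillators.** We use the co-rotating frame, which is $\tau$-periodic, with relative amplitude and phase as coordinates. There, $H$ is the rotation by $\theta$ and

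$$
F=-2\lambda_0\begin{pmatrix}1&0\\ \gamma&0\end{pmatrix}.
$$

With $q=\cos\theta+\gamma\sin\theta$, we find

$$
\det(sI-F+\kappa H)=s^2+2s(\lambda_0+\kappa\cos\theta)+\kappa^2+2\lambda_0q\kappa. \tag{S7}
$$

Under condition (11), this quadratic in $s$ has positive coefficients for all $\kappa>0$. Hence $\Lambda(\kappa)<0$, and Corollary 2 applies.

To prove that homogeneous networks are unstable, we use the usual long-delay argument [26]. Near the origin, the polynomial (S7) vanishes on the branch

$$
\kappa(s)=-\frac sq-bs^2+O(s^3),\qquad b=\frac{(1+\gamma^2)\sin^2\theta}{2\lambda_0q^3}.
$$

For real $\nu$, the function $z(s)=1-\kappa(s)/d$ satisfies

$$
|z(i\nu)|^2=1+\nu^2\Big(\frac1{q^2d^2}-\frac{2b}d\Big)+O(\nu^3).
$$

The bracket is negative by condition (11), so we can fix a small $\nu$ with $0<|z(i\nu)|<1$. Choose $\nu_\tau\in(2\pi/\tau)\mathbb Z$ tending to $\nu$, and put $s=i\nu_\tau+\zeta/\tau$. As $\tau\to\infty$, the equation $e^{-s\tau}=z(s)$ converges locally uniformly in $\zeta$ to $e^{-\zeta}=z(i\nu)$, whose solutions have $\operatorname{Re}\zeta>0$. Hurwitz's theorem gives $\lambda_\parallel(d)>0$ for large $\tau$, and Eq. (6) gives the instability.

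**Identity coupling (Corollary 3).** Here $\Phi(\kappa)=e^{-\kappa\tau}\Phi(0)$, so $\Lambda_D=\Lambda(0)-d_-$. The equation $E=0$ means that $z\,m\,e^{-\kappa\tau}=1$ for some eigenvalue $m$ of $\Phi(0)$.

For the upper bound, use the one-node network with the stated $d$, or with $d=d_-$ if $s=-\infty$. Real zeros of $e_d$ require real $m$, and there are two cases.

- If $m<0$, then $z<0$ and $\kappa>d$. The exponent is at most $\Lambda(0)-\kappa<\Lambda_D$.
- If $m>0$, then $z=e^{-t\tau}$, where $t+d(1-e^{-t\tau})=\tau^{-1}\ln m$. The left side has positive derivative in $t$. Thus $m=1$ gives only the simple neutral zero, and the largest remaining exponent is $s$.

For the lower bound, take any strongly connected network with indegrees in $D$, and consider

$$
\varphi(t)=t+\bar d(e^{-t\tau})\,(1-e^{-t\tau})-\mu.
$$

Since $s$ has the sign of $\mu$, Eq. (5) and the choice of $d$ give $\varphi(s)\le0$. The function $\varphi$ is continuous and tends to $+\infty$, so it has a zero $t\ge s$. This zero is not neutral, because $\mu\neq0$. Hence $\lambda_{\rm P}(A)\ge s$, and Eq. (7) gives Eq. (12). ∎

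For the SL model with $\theta=0$, Eq. (12) gives $-2\lambda_0<s<0$ and $e^{-s\tau}\to1+2\lambda_0/d_-$ as $\tau\to\infty$. In a homogeneous network, the eigenvalue $m=1$ contributes the roots of $e^{-t\tau}=1+t/d$. One of them is $t=2\pi i/\tau+O(\tau^{-2})$, and its real part is $-\tau^{-1}\ln|1+t/d|=O(\tau^{-3})$.

If zero indegree is allowed, a component that receives no outside edge is either a free-running node or has positive indegrees. In both cases, $\lambda_{\max}\ge-2\lambda_0$. Equality holds for a star with a free-running master and followers of indegree at least $2\lambda_0$.

**The limit for triangularizable networks.** By Eq. (6), it suffices to prove Eq. (13) for $\lambda_\parallel(d)$. The case $d=0$ is immediate. For $a=d\tau>0$, let $\zeta$ be the value of the principal branch of the Lambert function at $ae^a/m$. It satisfies $\operatorname{Re}\zeta\ge-1$ and $|\operatorname{Im}\zeta|<\pi$ [27]. The point $z=\zeta/a$ solves $z\,m\,e^{a(z-1)}=1$, so it is a zero of $e_d$, and $z\ne1$ because $m\neq1$.

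If $|z|<1$, its exponent is positive. Otherwise, $a\le|\zeta|\le|\operatorname{Re}\zeta|+\pi$, and hence

$$
\ln|mz|=a-\operatorname{Re}\zeta\le2+\pi.
$$

The exponent $-\tau^{-1}\ln|z|$ is then at least $\tau^{-1}(\ln|m|-2-\pi)$, which proves Eq. (13). ∎
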